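\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}

\begin{document}
\title{\bf Posterior Averaging Permits Bias Correction to Every Order, Uniformly in the Prior and the Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The posterior averaging information criterion (PAIC) removes the leading bias of the posterior mean log-likelihood in regular models. We construct derivative-free criteria PAIC$_k$ that remove it to every order, without identifiability, a unique mode, correct specification or posterior concentration. For any model with bounded log-likelihood ratios, on any parameter space, the remaining bias is controlled by the moment of order $(k+1)/2$ of the overfit of a posterior draw. For finite-dimensional H\"older models, with possibly unbounded log-likelihoods, it can be reduced to $\exp(-n^\gamma)$ while the correction tends to zero in mean square. For smooth models, singular or not, it can be reduced to $e^{-cn}$, which is the optimal order. These rates are uniform over priors and true distributions. Posterior averaging is essential: in one fixed smooth model covered by the exponential bound, every estimator of the plug-in discrepancy has worst-case bias at least $1/(8n)$ at every even $n\ge4$.
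\end{abstract}

\section{Introduction}

An information criterion estimates the out-of-sample fit of a model by subtracting a bias correction from its in-sample fit. The classical criteria assess the model at a point estimate (Akaike, 1973; Konishi and Kitagawa, 1996). Ando (2007) and Zhou (2020) instead average the log-likelihood over the posterior. Zhou's criterion, PAIC, allows misspecification and priors that grow with the sample size. It requires a smooth model of fixed dimension with a unique, nondegenerate limiting mode, and its extension to singular models was left as a future direction.

That work raises two questions.
\begin{enumerate}
\item For which Bayesian models can the bias be corrected, and how completely?
\item Does posterior averaging make possible anything that is impossible with a point estimate?
\end{enumerate}
We show that the bias can be corrected to every polynomial order whenever the log-likelihood ratios are bounded and the overfit of a posterior draw decays polynomially in every moment. In finite-dimensional models the correction works for all priors and all true distributions at once, subject only to a tail condition. It therefore remains valid near singularities and ties between modes, where the usual expansions are not uniform. For the discrepancy at the posterior mode, even the first-order goal of bias $o(1/n)$ cannot be met uniformly.

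Section~\ref{s2} reviews the two discrepancies and the existing corrections. Section~\ref{s3} presents the new criteria and the upper and lower bounds. Section~\ref{s4} treats the normal and binomial examples of Zhou (2020), and Section~\ref{s5} discusses what remains open. The supporting lemmas are proved in the supplemental materials.

\section{Kullback--Leibler discrepancies and bias correction}\label{s2}

Let $\by=(y_1,\dots,y_n)$ and $\tilde y$ be independent observations from $F$. A candidate model consists of densities $g(\cdot|\theta)$, $\theta\in\Theta$, and a prior $\pi$ that may depend on $n$. All functions are assumed jointly measurable. Up to a constant, the Kullback--Leibler divergence from $F$ to $g(\cdot|\theta)$ is $-E_{\tilde y}\log g(\tilde y|\theta)$. Inserting a posterior mode $\hat\theta$ gives the \emph{plug-in discrepancy} $E_{\tilde y}\log g(\tilde y|\hat\theta)$. The \emph{posterior averaged discrepancy}, its natural estimator and the bias of that estimator are
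\[
\eta=E_{\tilde y}E_{\theta|\by}\log g(\tilde y|\theta),\qquad
\hat\eta=\frac1n\sum_{i=1}^nE_{\theta|\by}\log g(y_i|\theta),\qquad
b=E(\hat\eta-\eta).
\]
Since $b$ involves $n+1$ observations, it generally has no exactly unbiased estimator (Halmos, 1946).

PAIC estimates $b$ by $n^{-1}\tr\{J_n^{-1}(\hat\theta)I_n(\hat\theta)\}$, where $J_n$ and $I_n$ are empirical Hessian and score matrices. Watanabe (2009, 2010) uses $n^{-1}\sum_i\Var_{\theta|\by}\log g(y_i|\theta)$. This correction, called WAIC$_2$ by Zhou, has bias $o(1/n)$ in analytic singular models under a variance condition linking the model to a fixed truth. Iba and Yano (2023) extend it to weighted inference. Kariya (2026) studies its next term in a normal mixture, comparing it with leave-one-out cross-validation. For regular models, Burman (1989) corrects cross-validation for its smaller training set, and Yanagihara and Fujisawa (2012) attain every fixed polynomial order by combining leave-$j$-out criteria. Chen and Lei (2025) give an almost unbiased risk estimate for binomial counts.

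Neither WAIC$_2$ nor leave-one-out cross-validation is valid uniformly in the prior. Consider
\begin{equation}\label{two}
g(y|\theta)=\frac{e^{(2\theta-1)y}}{2\cosh1},\qquad y\in\{-1,1\},\quad\theta\in\{0,1\},
\end{equation}
with prior odds $e^{-2n}$ on $\theta=1$ and with $F$ concentrated at $1$. The posterior is uniform and $b=0$. Yet for every $n$ the WAIC$_2$ correction is $1$ and the leave-one-out correction is $\tanh1$.

Our construction draws on several earlier ideas. Extrapolating from increasing amounts of added noise is the principle of simulation-extrapolation (Cook and Stefanski, 1994). A remainder that is a product of estimation errors is familiar from higher-order influence functions (Robins et al., 2008). Bounding selection effects by information goes back to Russo and Zou (2016) and Xu and Raginsky (2017). The step specific to Bayesian inference is that a short list of posterior draws suffices to update the posterior by \emph{any} few further observations.

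\section{Posterior averaging information criteria of every order}\label{s3}

\subsection{Estimating the bias by deletion and duplication}

Fix $1\le k\le n/2$, and put $m=n-k$ and $r=k+1$. Permute the data at random into $(\bu,v_1,\dots,v_k)$, where $\bu=(u_1,\dots,u_m)$. Draw $u_0^*,\dots,u_k^*$ independently from the empirical distribution $\hat F$ of $\bu$. Let $E^*$ denote expectation over this randomization, given $\by$. For $1\le j\le k$ define
\begin{align*}
\by^{(j)}&=(\bu,u_1^*,\dots,u_j^*,v_{j+1},\dots,v_k),\\
\hat b_j&=E^*E_{\theta|\by^{(j)}}\{\log g(u_0^*|\theta)-\log g(v_1|\theta)\}.
\end{align*}
The data set $\by^{(j)}$ still has size $n$, but $v_1$ is free to serve as a test point. We extrapolate to $j=0$:
\begin{equation}\label{def}
\hat b^{(k)}=\sum_{j=1}^k(-1)^{j-1}\binom kj\hat b_j,\qquad
R_k=E\{\hat\eta-\hat b^{(k)}-\eta\}.
\end{equation}

Fix $\theta_*\in\Theta$ with $E|\log g(\tilde y|\theta_*)|<\infty$, and write $\ell_\theta(y)=\log\{g(y|\theta)/g(y|\theta_*)\}$. Replacing $\log g$ by $\ell$ changes neither $b$ nor $\hat b_j$, and we make this replacement in the proofs of the upper bounds. Write $\mu_{\mathbf x}$ for the posterior given data $\mathbf x$, and $\mu(f)=\int f\,d\mu$. The \emph{overfit} of $\theta$ is
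\[
G(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(y_i)-E_{\tilde y}\ell_\theta(\tilde y).
\]

\subsection{The criteria and their bias}

\begin{theorem}\label{main}
Consider the following three alternative conditions.
\begin{description}
\item[A1:] $\Theta$ is any measurable space and $|\ell_\theta(y)|\le B$.
\item[A2:] $\Theta\subseteq[0,1]^p$ and $|\ell_\theta(y)-\ell_{\theta'}(y)|\le A(y)\|\theta-\theta'\|_\infty^\alpha$, where $\alpha,\beta>0$ and $E\exp\{A(\tilde y)^\beta\}\le B$.
\item[A3:] $\Theta\subseteq[0,1]^p$ and each map $\theta\mapsto\ell_\theta(y)$ extends to $[-1,2]^p$ with continuous partial derivatives of orders $0,\dots,2p+1$ bounded by $B$.
\end{description}
The constants $C,\gamma,n_0$ below depend only on the constants in the relevant condition, and $C$ also on $k$. They do not otherwise depend on the model, the prior or $F$.
\begin{enumerate}
\item[(i)] Under A1, for every nonrandom probability measure $\rho$ with $\pi\ll\rho$,
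\begin{equation}\label{info}
|R_k|\le Cn^{-(k+1)/2}\,EE_{\theta|\by}\Big\{1+\log_+\frac{d\mu_\by}{d\rho}(\theta)\Big\}^{(k+1)/2}.
\end{equation}
In particular,
\begin{equation}\label{gap}
|R_k|\le C\,EE_{\theta|\by}\{G(\theta)_++n^{-1/2}\}^{(k+1)/2}.
\end{equation}
\item[(ii)] Under A2, $|R_k|\le C(\log 2n)^Cn^{-(k+1)/2}$. Moreover, there is $\gamma>0$ such that, for $k=\lfloor n^\gamma\rfloor$ and $n\ge n_0$,
\[
|R_k|\le\exp(-n^\gamma),\qquad \|\hat b^{(k)}\|_2\le n^{-1/5}.
\]
\item[(iii)] Under A3, $|R_k|\le e^{-n/64}$ for $k=\lfloor n/32\rfloor$ and $n\ge n_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\mu=\mu_\bu$, $\nu=F-\hat F$, and
\begin{equation}\label{H}
W_\theta=\exp\sum_{i=1}^k\ell_\theta(z_i),\qquad
H(z_0,\dots,z_k)=\frac{\mu\{\ell(z_0)W\}}{\mu(W)}.
\end{equation}
Powers of a measure denote product measures. By Lemma~\ref{L1},
\begin{equation}\label{id}
R_k=-E\int H\,d\nu^r.
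\end{equation}
For a bounded nonrandom kernel, this integral has order $n^{-r/2}$ (Lemma~\ref{L2}). Our kernel depends on the same data as $\nu$. In each part we express $H$ through kernels that carry little information about those data.

\medskip\noindent\emph{Part (i).}
Let $w=e^{-rB}W$ and $\kappa=e^{-2rB}$, so that $\kappa\le w\le1$. Given $\bu$, draw $\theta_1,\theta_2,\dots$ independently from $\mu$. The geometric series for $1/\mu(w)$ gives
\[
H=\sum_{s\ge1}E(K_s|\bu),\qquad
K_s=\ell_{\theta_s}(z_0)\,w_{\theta_s}\prod_{t<s}(1-w_{\theta_t}).
\]
The kernel $K_s$ is determined by $(\theta_1,\dots,\theta_s)$ and is bounded by $B(1-\kappa)^{s-1}$. The conditional log density of these draws relative to $\rho^s$ is $\sum_{t\le s}\log(d\mu/d\rho)(\theta_t)$. Its positive part has $L^{r/2}$ norm at most $sd$, where $d=\|\log_+(d\mu/d\rho)(\theta_1)\|_{r/2}$. Lemma~\ref{L3} yields
\[
|R_k|\le B\sum_{s\ge1}(1-\kappa)^{s-1}\Big\{\frac{60(sd+2r)}m\Big\}^{r/2}
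\le C\Big(\frac{1+d}n\Big)^{r/2}.
\]
Since $\mu_\bu\le e^{2kB}\mu_\by$, this proves \eqref{info}.

For \eqref{gap}, take $\rho=E\mu_\by$ and let $\Phi=\log\int\exp\{\sum_i\ell_\theta(y_i)\}\,d\pi$. Jensen's inequality gives $\log(d\rho/d\pi)\ge nE\ell_\theta(\tilde y)-E\Phi$. Hence
\[
\log\frac{d\mu_\by}{d\rho}(\theta)\le nG(\theta)+|\Phi-E\Phi|.
\]
Replacing one observation changes $\Phi$ by at most $2B$. The bounded differences inequality (McDiarmid, 1989) gives $P(|\Phi-E\Phi|>t)\le2e^{-t^2/(2nB^2)}$. Thus $\|\Phi-E\Phi\|_{r/2}\le C\sqrt n$, and \eqref{gap} follows.

\medskip\noindent\emph{Part (ii), the bias.}
Suppose first that $A\le T$, where $T\ge1$. Partition $\Theta$ into $N\le\lceil(rT)^{1/\alpha}\rceil^p$ cells on which each $\ell_\theta(y)$ varies by at most $1/r$. Discard the cells of prior mass zero.

Split each cell $c$ into at most $M=\lceil(nT)^{1/\alpha}\rceil^p$ pieces on which the variation is at most $1/n$. Let $\rho_c$ be the equally weighted mixture of the conditional priors on its non-null pieces. On each piece the conditional posterior is at most $e$ times the conditional prior, so
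\begin{equation}\label{dom}
\mu(\cdot|c)\le eM\rho_c.
\end{equation}

Round the posterior mass of $c$ up to $a_c=\pi(c)\exp\lceil\log\{\mu(c)/\pi(c)\}\rceil$. Then $\mu(c)\le a_c\le e\mu(c)$, and $a_c$ has at most $2nT+2$ possible values. Let $S=\lceil e^3r\log(2n)\rceil$. For every $c$ and $s\le S$, independently draw $\zeta_{cs}$ from $\mu(\cdot|c)$ with probability $\mu(c)/a_c$, and otherwise set $\zeta_{cs}=\dagger$, a dummy symbol.

Let $\omega$ consist of all the $a_c$ and $\zeta_{cs}$. As reference measure, take the product of uniform laws for the $a_c$ and the laws $(\rho_c+\delta_\dagger)/2$ for the $\zeta_{cs}$. By \eqref{dom}, the log density of $\omega$ given $\bu$ is at most
\[
D=N\log(2nT+2)+NS\log(2eM).
\]

We recover $H$ from $\omega$ by rejection sampling. Fix $\theta_c\in c$ and put $\bar W_c=eW_{\theta_c}$, so that $e^{-2}\le W_\theta/\bar W_c\le1$ on $c$. In round $s\le S$, choose a cell $c$ with probability proportional to $a_c\bar W_c$. If $\zeta_{cs}=\theta\ne\dagger$, accept it with probability $W_\theta/\bar W_c$. Output $\ell_\theta(z_0)$ for the first accepted $\theta$, or zero if there is none. Let $K_\omega(z_0,\dots,z_k)$ be the expected output given $\omega$. Then $|K_\omega|\le T$.

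Given $\bu$, the rounds are independent. In each round the accepted value has sub-probability law $W_\theta\,\mu(d\theta)/\sum_ca_c\bar W_c$, whose mass is at least $e^{-3}$. Therefore
\[
\sup_z|H-E(K_\omega|\bu)|\le T(1-e^{-3})^S\le T(2n)^{-r}.
\]
Now integrate any $l\ge1$ arguments of $H$ against $\nu$, holding the others fixed. Lemma~\ref{L3}, with $s=l$, and the bound $\|\nu\|_1\le2$ give
\begin{equation}\label{partial}
\Big\|\int H\,d\nu^l\Big\|_2\le T\Big\{\frac{60(D+3l)}m\Big\}^{l/2}+Tn^{-r}\le T\epsilon^l,
\end{equation}
where $\epsilon^2=C_{p,\alpha}\,r(rT)^{p/\alpha}\log^2(2nT)/n$. Taking $l=r$ gives $|R_k|\le T\epsilon^r$. Taking $l=1$ gives $b\le T\epsilon$, because $b=-E\int H(z_0,v_1,\dots,v_k)\,\nu(dz_0)$.

\medskip\noindent\emph{Part (ii), the second moment.}
Continue to assume $A\le T$. The identity $\sum_{i=1}^k\binom{i-1}{j-1}=\binom kj$ and symmetry give $\hat b^{(k)}=\sum_{i=1}^kE^*\Lambda_i$, where
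\[
\Lambda_i=\int H\,d\Big[(\hat F-\delta_{v_1})\otimes\hat F\otimes
\bigotimes_{a=2}^i(\delta_{v_a}-\hat F)\otimes\bigotimes_{a=i+1}^k\delta_{v_a}\Big].
\]
Substitute $\hat F=F-\nu$ and expand. Integrating out an independent variable, centering in it, and applying $E^*$ are all contractions in $L^2$. By \eqref{partial}, the terms containing $\nu$ have total norm at most $T\{(1+\epsilon)^r-1\}$.

To bound the remaining term, let $E_a$ integrate out $y_a$, and set
\[
Z_a=\int\mu_{(\by_{-a},z)}\{E_{\tilde y}\ell(\tilde y)-\ell(y_a)\}\,F(dz),\qquad
\tau=\|(1-E_2)Z_1\|_2.
\]
Lemma~\ref{L4} gives $\tau\le2T\sqrt{2b}$. After relabeling, the remaining term of $\Lambda_i$ is $\prod_{a=2}^i(1-E_a)Z_1$, whose norm is at most $\tau$ if $i\ge2$. For $i=1$, its $E^*$-average is $n^{-1}\sum_aZ_a$. Since $E_aZ_a=0$,
\[
EZ_1Z_2=E[\{(1-E_2)Z_1\}\{(1-E_1)Z_2\}]\le\tau^2,
\]
so this average has norm at most $\tau+2T/\sqrt n$. Altogether,
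\begin{equation}\label{var}
\|\hat b^{(k)}\|_2\le kT\{2\sqrt{2T\epsilon}+2n^{-1/2}+(1+\epsilon)^r-1\}.
\end{equation}

\medskip\noindent\emph{Part (ii), removing the truncation.}
Both $\hat b^{(k)}$ and $\hat\eta-\hat b^{(k)}-\mu_\by\{\ell(\tilde y)\}$ are bounded in absolute value by $2^r\max A$, the maximum being over $\by,\tilde y$. Conditionally on $\max A\le T$, these observations are independent with law $F(\cdot|A\le T)$, and the preceding bounds apply. By A2, $E(A^2;A>T)\le C'e^{-T^\beta/2}$, with $C'=C'(\beta,B)\ge1$. The complementary event therefore adds at most $C'2^r(n+1)e^{-T^\beta/4}$ to each bound.

For fixed $k$, take $T^\beta=4(r+1)\log(2n)$. For $k=\lfloor n^\gamma\rfloor$, take $T^\beta=8n^\gamma$. In the latter case $\epsilon\le n^{-1/2+O(\gamma)}$, so \eqref{var} is at most $n^{-1/4+O(\gamma)}$. Both assertions follow for sufficiently small $\gamma$.

\medskip\noindent\emph{Part (iii).}
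Multiply $\ell_\theta(y)$ by a smooth cutoff that equals one on $[0,1]^p$ and is supported in $(-1,2)^p$. Expand the product in a real Fourier series, ordered by frequency. Integration by parts gives, on $\Theta$,
\[
\ell_\theta(y)=\sum_{i\ge1}t_i(y)\phi_i(\theta),\qquad|\phi_i|\le1,\qquad|t_i(y)|\le C_{p,B}\,i^{-2-1/p}.
\]
Thus $d\mu\propto e^{x\cdot\phi}d\pi$, where $x_i=\sum_{a\le m}t_i(u_a)$.

Choose $D=O(n^{p/(p+1)})$ with $nC_{p,B}\sum_{i>D}i^{-2-1/p}\le1/10$. Form $x^0$ by rounding the first $D$ coordinates of $x$ to multiples of $1/(10D)$ and setting the rest to zero. Then $x^0$ lies in a fixed set of $\exp\{O(D\log n)\}=e^{o(n)}$ points. The remainder $\xi=x-x^0$ satisfies $|\xi_i|\le\varrho_i$, for nonrandom $\varrho_i$ with $\sum_i\varrho_i\le1/5$.

With the probability measure $d\lambda\propto We^{x^0\cdot\phi}d\pi$,
\[
H=\frac{\lambda\{\ell(z_0)e^{\xi\cdot\phi}\}}{1+\lambda(e^{\xi\cdot\phi}-1)}
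=\sum_{\mathbf j}\xi^{\mathbf j}K_{x^0,\mathbf j}(z_0,\dots,z_k),
\]
where $\mathbf j$ runs over finitely supported multi-indices. This series is majorized coefficientwise by $Be^{\sum\xi_i}/(2-e^{\sum\xi_i})$. Hence $\sum_{\mathbf j}\varrho^{\mathbf j}\|K_{x^0,\mathbf j}\|_\infty\le2B$.

For each possible value of $x^0$ these kernels are nonrandom. Summing over those values and using Lemma~\ref{L2} with $q=2$, we obtain
\[
|R_k|\le2Be^{o(n)}(4er/m)^{r/2}=\exp\Big\{-\frac n{64}\log\frac{31}{4e}+o(n)\Big\}.
\]
As $\log\{31/(4e)\}>1$, the proof is complete.
\end{proof}

Theorem~\ref{main} leads to the criterion
\[
\mathrm{PAIC}_k=-2\sum_{i=1}^nE_{\theta|\by}\log g(y_i|\theta)+2n\,\hat b^{(k)},
\]
to be minimized over the candidate models. We note three features of its scope.

First, A2 does not involve the information matrix. It covers normal mixtures with variances bounded below and ReLU regression networks, with compact parameter sets and exponentially decaying data tails. In all these models PAIC$_2$ already has bias $o(1/n)$, uniformly in the prior and the truth.

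Second, the constant in part (i) does not depend on the dimension. Suppose $\Theta$ splits into $M$ sets on which every $\ell_\theta(y)$ varies by at most $1/n$. The argument for \eqref{dom} gives $\mu_\by\le eM\rho$, so
\[
|R_k|\le C\{(1+\log M)/n\}^{(k+1)/2}.
\]
For a bounded model on $[0,1]^p$ whose Lipschitz constant is polynomial in $n$, this is $O\{(p\log n/n)^{(k+1)/2}\}$. Every polynomial order is thus attainable with $p\le n^{1-\delta}$ parameters, for any $\delta>0$.

Third, all the bias bounds also hold for the predictive score $\log E_{\theta|\by}g(z|\theta)$, if it replaces $E_{\theta|\by}\log g(z|\theta)$ in $\eta$, $\hat\eta$ and $\hat b_j$. The new kernel is the integral over $t\in[0,1]$ of \eqref{H}, with $W$ replaced by $We^{t\ell(z_0)}$. The bias arguments above allow for this extra factor.

The alternating weights in \eqref{def} might be expected to produce a large correction. For fixed $k$, its expected absolute value is at most a constant times the bias itself. Let $e_i(\theta)$ be $\ell_\theta(y_i)-n^{-1}\sum_a\ell_\theta(y_a)$, centered at its posterior mean, and put
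\[
\hat V=\frac1{n-1}\sum_i\mu_\by(e_i^2),\qquad \hat M=\frac1n\sum_i\mu_\by(|e_i|^3).
\]

\begin{theorem}\label{size}
Under A1, for $k\ge2$ there is $C=C(k,B)$ such that
\[
|\hat b^{(k)}-\hat V|\le C\hat M,\qquad E|\hat b^{(k)}|\le Cb.
\]
In particular, $E|\hat\eta-\hat b^{(k)}-\eta|\le(1+C)E|\hat\eta-\eta|$.
\end{theorem}

\begin{proof}
Let $X=\ell(u_0^*)-\ell(v_1)$, $Y=\sum_{a\le j}\{\ell(u_a^*)-\ell(v_a)\}$ and $d\lambda_t\propto e^{tY}d\mu_\by$. Then $\hat b_j=E^*\lambda_1(X)$ and $E^*\lambda_0(X)=0$.

The first derivative of $\lambda_t(X)$ at zero is $\Cov_{\theta|\by}(X,Y)$. The second derivative is $\lambda_t\{(X-\lambda_tX)(Y-\lambda_tY)^2\}$. We have $\lambda_t\le e^{4kB}\mu_\by$ for $0\le t\le1$. Centered under $\mu_\by$, both $X$ and $Y$ are signed sums of at most $2k$ of the $e_i$, with uniformly distributed indices. By H\"older's inequality, the averaged Taylor remainder is at most $C\hat M$.

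Since $\sum_ie_i=0$, permutation symmetry shows that any two of these random indices satisfy $E^*\mu_\by(e_ie_{i'})=\hat V\{P^*(i=i')-1/n\}$. Consequently,
\begin{equation}\label{cov}
E^*\Cov_{\theta|\by}(X,Y)=(1+j/m)\hat V.
\end{equation}
For $k\ge2$, the weights in \eqref{def} send $1+j/m$ to $1$. This proves the first bound. The second follows from $\hat M\le4B\hat V$ and Lemma~\ref{L4}.
\end{proof}

This explains the connection with PAIC. If each $e_i$ is linearized at an interior mode and the posterior covariance is replaced by $(nJ_n)^{-1}$, then $n\hat V$ becomes exactly Zhou's $\tr(J_n^{-1}I_n)$, including the divisor $n-1$ in $I_n$.

\subsection{Optimality and the plug-in discrepancy}

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(i)] In model \eqref{two} with the uniform prior, every statistic $U(\by)$ satisfies
\[
\sup_F|E(U-\eta)|\ge\frac{2^{-n}}{3n}\qquad\text{for all odd }n.
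\]
\item[(ii)] There is a fixed model satisfying A3 with $p=1$, with a uniform prior, such that for every even $n\ge4$, every choice of posterior mode $\hat\theta(\by)$ and every statistic $U(\by)$,
\[
\sup_F\big|E\{U-\log g(\tilde y|\hat\theta)\}\big|\ge\frac1{8n}.
\]
The supremum may be restricted to finitely supported $F$.
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{main}(iii) is optimal up to the constant in the exponent. In the model of part (ii), replacing the posterior average by the mode raises the best attainable bias from at most $e^{-n/64}$ to at least $1/(8n)$. The construction uses the secret sharing scheme of Shamir (1979). Gastpar et al.\ (2023) use related finite-field arguments for overparameterized learning.

\begin{proof}
\emph{Part (i).} Let $\xi=F\{1\}$, $X\sim\mathrm{Bin}(n,\xi)$ and $f(x)=\tanh(2x-n)$. Up to a constant, $E\eta=(2\xi-1)Ef(X)$. This is a polynomial in $\xi$ whose coefficient of $\xi^{n+1}$ is $2\Delta^nf(0)$, where $\Delta$ is the forward difference. The polynomial $EU$ has degree at most $n$.

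By Chebyshev's theorem, a monic polynomial of degree $n+1$ has supremum norm at least $2\cdot4^{-n-1}$ on $[0,1]$. The worst-case bias is therefore at least $4^{-n}|\Delta^nf(0)|$.

The partial fraction expansion of $\tanh$ gives $f(x)=\frac12\sum_{l\in\mathbb Z}(x-n/2-\mathrm it_l)^{-1}$, summed symmetrically, with $t_l=\pi(2l+1)/4$. For odd $n$ the $n$th differences of the terms share one sign, and
\[
|\Delta^nf(0)|=\frac12\sum_l\frac{n!}{\prod_{j=1}^{(n+1)/2}\{(j-\frac12)^2+t_l^2\}}
\ge\frac{2^{n+1}n!}{(n!!)^2\cosh(\pi^2/4)}\ge\frac{2^n}{3n}.
\]
Here we kept $l=0,-1$ and used $\cosh\pi t=\prod_{j\ge1}\{1+t^2/(j-\frac12)^2\}$, $n!/(n!!)^2\ge1/n$ and $\cosh(\pi^2/4)<6$.

\medskip\noindent\emph{Part (ii), the model.}
Let $\Theta=[0,\frac13]\cup[\frac23,1]$. Let $s(\theta)$ be a smooth function equal to $-1$ on the first interval and $1$ on the second. For each $n=2h\ge4$, choose a prime $q=q_n\ge4n^2$ and let $V_n=\{-1,1\}\times\mathbb F_q^2$, with elements $y=(x,a,a')$. The sample space is the disjoint union of the $V_n$.

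Call $S\subset V_n$ \emph{balanced} if it has $h$ points with each value of $x$. Put $\sigma_x(S)=1$ if the $h$ pairs $(a,a')$ belonging to $x$ lie on the graph of a polynomial of degree at most $h-2$, and $\sigma_x(S)=-1$ otherwise. Let $\psi_S$ equal $1$ on $S$ and $-h/(q^2-h)$ on $V_n\setminus S$.

There are countably many balanced sets over all $n$. Assign them disjoint intervals $I_S\subset\Theta$ such that $s=\sigma_1(S)\sigma_{-1}(S)$ on $I_S$. Let $\chi_S\ge0$ be a smooth function supported in $I_S$, with maximum one. Fix positive weights $w_n$ with sum one, and define
\[
g(y|\theta)=\frac{w_ne^{s(\theta)x}}{2q^2\cosh1}\Big\{1+\varepsilon_n\sum_{S\subset V_n}\chi_S(\theta)\psi_S(y)\Big\},\qquad y\in V_n,
\]
the sum being over balanced sets. This is a probability mass function, because $\psi_S$ sums to zero for each value of $x$. Choose $0<\varepsilon_n\le1/(100n)$ so small that the first three derivatives of the expression in braces are bounded by one. Then A3 holds.

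Suppose the sample consists of the $n$ points of a balanced set $S\subset V_n$. The factors $e^{s(\theta)x_i}$ cancel. The product of the expressions in braces attains its maximum $(1+\varepsilon_n)^n$ only in $I_S$. Hence $s(\hat\theta)=\sigma_1(S)\sigma_{-1}(S)$.

\medskip\noindent\emph{Part (ii), the true distributions.}
Draw independent fair signs $d_1,d_{-1}$. Independently for each $x$, let $P_x$ be a uniform polynomial of degree at most $h-2$ if $d_x=1$, and a uniform function $\mathbb F_q\to\mathbb F_q$ if $d_x=-1$. Under $F$, let $x$ have mean $t$, let $a$ be independent and uniform, and let $a'=P_x(a)$. Write $\mathbb E$ for expectation over both $F$ and the sample.

The values of $P_x$ at up to $h-1$ distinct points are independent and uniform under either value of $d_x$. So if some $x$ occurs fewer than $h$ times, the conditional law of the sample does not depend on $d_x$. For any statistic $U$, it follows that
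\[
\mathbb E(d_1d_{-1}U)=Q(t)c_U,\qquad Q(t)=\binom nh2^{-n}(1-t^2)^h,
\]
where $c_U=\mathbb E(d_1d_{-1}U\mid\sum_ix_i=0)$ does not depend on $t$.

Given $\sum_ix_i=0$, the $a_i$ are distinct and $\sigma_x=d_x$ for both $x$, except with probability at most $\{\binom n2+2\}/q\le1/4$. Thus $c_{s(\hat\theta)}\ge1/2$.

The plug-in discrepancy equals a constant plus $t\,s(\hat\theta)$, up to an error of at most $2\varepsilon_n$. Multiply the bias by $d_1d_{-1}$ and average over $F$. The worst-case bias is then at least
\[
Q(t)\,|c_U-tc_{s(\hat\theta)}|-2\varepsilon_n.
\]
For $t=\pm n^{-1/2}$ we have $Q(t)\ge1/(2\sqrt{2n})$. For one of the two signs, the absolute value is at least $1/(2\sqrt n)$. The result follows from $1/(4\sqrt2)-1/50>1/8$.
\end{proof}

\section{Examples}\label{s4}

\subsection{A normal model with a closed-form correction}

Let $g(y|\theta)$ be the $N(\theta,\sigma_A^2)$ density, with a normal or flat prior. Write $\hat\sigma^2$ for the posterior variance and $s_n^2$ for the unbiased sample variance. In the proof of Theorem~\ref{size}, $X$ and $Y$ are now affine in $\theta$ and the posterior is normal, so the Taylor remainder vanishes. By \eqref{cov},
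\[
\hat b^{(k)}=\hat V=\hat\sigma^2s_n^2/\sigma_A^4\qquad(k\ge2).
\]
This is the PAIC correction. It is exactly unbiased for $b=\hat\sigma^2\Var(\tilde y)/\sigma_A^4$ whenever $F$ has finite variance.

\subsection{Hierarchical models and logistic regression}

Suppose there are independent groups of $n$ observations each. Group $i$ has its own true distribution and its own parameter $\theta_i$, and the joint prior of the $\theta_i$ is arbitrary. The target is the average discrepancy for new observations from the same groups.

Condition on all groups except the $i$th. The posterior of $\theta_i$ is then a one-group posterior whose prior is the law of $\theta_i$ given the other groups. Parts (ii) and (iii) of Theorem~\ref{main} are uniform in the prior. If the one-group model satisfies A2 or A3, their bounds therefore hold for the average of the groupwise corrections, whatever the number of groups.

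The logistic model of Zhou (2020) has unbounded logits $\theta_i$, but \eqref{id} applies directly to the Bernoulli trials in a group. Here $\nu=(\xi-\hat\xi)(\delta_1-\delta_0)$, where $\xi$ is the success probability and $\hat\xi$ is the frequency in $\bu$. Given the other groups, let $\bar\theta$ be the largest absolute posterior mean of $\theta_i$ over the $n+1$ possible counts.

Differencing $H$ in $z_0$ gives a posterior mean of $\theta_i$, and the other $k$ differences cost a factor $2^k$. Hoeffding's inequality, $P(|\hat\xi-\xi|>t)\le2e^{-2mt^2}$, then bounds the conditional bias by
\[
2^k\bar\theta\,E|\xi-\hat\xi|^r\le\bar\theta\,(2/m)^{r/2}\,\Gamma(r/2+1).
\]
For the group size $n=50$ used in that paper and $k=19$, this is at most $5\times10^{-6}\,\bar\theta$.

\section{Discussion and concluding remarks}\label{s5}

Regularity conditions are needed to express the bias as a trace, but they are not needed to estimate it. The proofs use the fact that a posterior can be updated from a summary that reveals little about the data. A mode need not have this property, because an arbitrarily small term in the likelihood can decide a tie. Theorems~\ref{main} and~\ref{lower} thus give a frequentist reason for the Bayesian preference for posterior averaging.

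Three limitations remain. First, bound \eqref{gap} is uninformative when posterior draws overfit by a constant amount. We do not know whether every model satisfying A1 admits a uniformly asymptotically unbiased criterion. Second, we have controlled the size of the correction for fixed $k$ and for $k=\lfloor n^\gamma\rfloor$, but not for $k$ proportional to $n$. Part (iii) identifies the optimal order of bias and is not a practical recommendation. Third, the expectations in $\hat b_j$ can be replaced by unbiased Monte Carlo averages without affecting the bias, but \eqref{def} can amplify the simulation error by up to $2^k$. Small values of $k$ are the natural choice for computation.

\bigskip
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section*{Lemmas for the proofs of Theorems \ref{main} and \ref{size}}

\subsection*{Notation}

As before, $\hat F$ is the empirical distribution of $m$ independent draws $\bu$ from $F$, $\nu=F-\hat F$, and $H$ is given by \eqref{H}. For a signed measure, $\|\cdot\|_1$ is the total variation norm. For a random variable, $\|\cdot\|_s$ is the $L^s$ norm.

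\subsection*{Proofs of the lemmas}

\begin{lemma}\label{L1}
$R_k=-E\int H\,d\nu^{k+1}$.
\end{lemma}

\begin{proof}
Put $b_j=E\int H\,d[(\hat F-F)\otimes\hat F^j\otimes F^{k-j}]$ for $0\le j\le k$. Exchangeability gives $b_0=b$. For $j\ge1$, the point $v_1$ is independent of $\by^{(j)}$, so $b_j=E\hat b_j$. Hence $R_k=\sum_{j=0}^k(-1)^j\binom kjb_j$. Since $H$ is symmetric in $z_1,\dots,z_k$, the binomial theorem gives the result.
\end{proof}

\begin{lemma}\label{L2}
If $K$ is a nonrandom function of $l$ observations with $|K|\le1$, then for every even $q\ge2$,
\[
E\Big(\int K\,d\nu^l\Big)^q\le(2elq/m)^{lq/2}.
\]
\end{lemma}

\begin{proof}
Let $a=lq/2$. If $a>m$, the claim follows from $\|\nu\|_1\le2$. Otherwise, substitute $\nu=m^{-1}\sum_i(F-\delta_{u_i})$ and expand the $q$th power as an average over $m^{2a}$ index sequences. Each term is bounded by $4^a$, and it has mean zero if some index occurs exactly once. The other sequences use at most $a$ distinct indices, so their number is at most $\binom maa^{2a}\le(ema)^a$. The expectation is therefore at most $(4ea/m)^a$.
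\end{proof}

\begin{lemma}\label{L3}
Suppose the law of $\omega$ given $\bu$ has density $e^\iota$ relative to a fixed probability measure. Let $K_\omega$ be a function of $l$ observations, determined by $\omega$, with $|K_\omega|\le1$. Then for every $s\ge1$,
\[
E\Big|\int K_\omega\,d\nu^l\Big|^{2s/l}\le\Big\{\frac{60(\|\iota_+\|_s+l+2s)}m\Big\}^s.
\]
\end{lemma}

\begin{proof}
Let $X=m|\int K_\omega\,d\nu^l|^{2/l}$. Write $E_0$ for expectation when $\omega$ has the reference law and is independent of $\bu$. Lemma~\ref{L2} gives $(E_0X^a)^{1/a}\le4ea$ whenever $a$ is a positive multiple of $l$. Rounding up to such a multiple, for every integer $a\ge1$ we get
\[
E_0X^a\le\{4e(a+l)\}^a\le(4e^2)^aa!\,e^l.
\]
Since $8e^2<60$, summing the exponential series gives $E_0e^{X/60}\le2e^l$.

Under the actual law, $Y=X/60-\iota-l$ therefore satisfies $Ee^Y\le2$. Thus $P(Y>t)\le2e^{-t}$, and $EY_+^s\le2\Gamma(s+1)\le(2s)^s$. Now apply Minkowski's inequality to $X\le60(\iota_++l+Y_+)$.
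\end{proof}

The identity in the proof of the next lemma is a one-observation form of the symmetrized information formula of Aminian et al.\ (2021).

\begin{lemma}\label{L4}
Let $\by'$ be $\by$ with $y_1$ replaced by an independent copy $y'$. Then $E\|\mu_\by-\mu_{\by'}\|_1^2\le2b$. Under A1, also $E\hat V\le4e^{4B}b$.
\end{lemma}

\begin{proof}
Put $Y=\ell(y')-\ell(y_1)$. By exchangeability, $2b=E\{\mu_{\by'}(Y)-\mu_\by(Y)\}$. The expression in braces is the sum of the two Kullback--Leibler divergences between $\mu_\by$ and $\mu_{\by'}$. By Pinsker's inequality each is at least $\frac12\|\mu_\by-\mu_{\by'}\|_1^2$, which proves the first claim.

The same expression equals $\int_0^1\Var_{\lambda_t}(Y)\,dt$, where $d\lambda_t\propto e^{tY}d\mu_\by$. Under A1 we have $\lambda_t\ge e^{-4B}\mu_\by$, so $E\Var_{\theta|\by}(Y)\le2e^{4B}b$. Finally, adding and subtracting $\ell(y')$ gives
\[
E\hat V=\tfrac12E\Var_{\theta|\by}\{\ell(y_1)-\ell(y_2)\}\le2E\Var_{\theta|\by}(Y).\qedhere
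\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. \emph{Second International Symposium on Information Theory}, 267--281.
\item Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. \emph{NeurIPS} 34.
\item Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. \emph{Biometrika} 94, 443--458.
\item Burman, P. (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika} 76, 503--514.
\item Chen, Y. and Lei, L. (2025). Compound estimation for binomials. arXiv:2512.25042.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
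\item Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2023). Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.
\item Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.
\item Iba, Y. and Yano, K. (2023). Posterior covariance information criterion for weighted inference. \emph{Neural Computation} 35, 1340--1361.
\item Kariya, N. (2026). Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.
\item Konishi, S. and Kitagawa, G. (1996). Generalised information criteria in model selection. \emph{Biometrika} 83, 875--890.
\item McDiarmid, C. (1989). On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.
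\item Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Shamir, A. (1979). How to share a secret. \emph{Comm. ACM} 22, 612--613.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Watanabe, S. (2010). Equations of states in singular statistical estimation. \emph{Neural Networks} 23, 20--34.
\item Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS} 30.
\item Yanagihara, H. and Fujisawa, H. (2012). Iterative bias correction of the cross-validation criterion. \emph{Scand. J. Statist.} 39, 116--130.
\item Zhou, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.
\end{list}}

\end{document}
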